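# WHAT A GENERALIZED INFORMATION CRITERION BUYS: TRACKING PORTFOLIOS IN A LARGE GAUSSIAN FACTOR MARKET

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Extended Generalized Information Criterion (EGIC) selects stocks for a tracking portfolio whose weights sum to one. We ask what it selects when many stocks are noisy substitutes for one another. Returns over $\tau$ periods follow a Gaussian factor model with $m\le\tau$ stocks, whose characteristics have a limiting distribution. Idiosyncratic returns are independent across stocks but may be serially dependent. The penalty $\lambda$ diverges more slowly than $\tau$, and the error covariance is estimated accurately. For $m\gg\sqrt{\tau/\lambda}$, we find the first-order size, leverage and loss of the selected portfolio. A heavy penalty produces a solution of Elfving's optimal design problem, and a light one produces unbounded leverage. The logarithm penalty is critical when $m$ is proportional to $\tau$. EGIC is loss efficient if $m\ll\sqrt{\tau/\lambda}$, and its loss ratio diverges if $m\gg\sqrt{\tau/\lambda}$. For $m\gg\sqrt\tau$, the optimal tracking portfolio has loss asymptotic to an explicit multiple of $m^{-1/2}\tau^{-1/4}$, and a data-based rule attains it.

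*Key words and phrases:* Asymptotic loss efficiency, best subset selection, Elfving's theorem, factor models, hard thresholding, leverage.

## 1. Introduction

A researcher who wants to mimic the return of a firm usually starts from a group of similar firms. No member of the group is indispensable. Each carries the common factors together with noise of its own, and the reason for holding several is to diversify that noise. Every additional stock helps a little, and every additional weight has to be estimated.

Zhang, Niu and Ang (2003) treated the choice of stocks as the selection of a linear model whose coefficients sum to one. They introduced the Extended Generalized Information Criterion (EGIC), whose penalty allows for dependent errors, and gave conditions for its asymptotic loss efficiency when the list of stocks is fixed. With a fixed list, however, any stock that helps at all is eventually included, so the trade-off between diversification and estimation disappears from the limit. When the list is long, how many stocks does EGIC buy, in what amounts, and does the result resemble the optimal tracking portfolio?

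Several lines of work bear on this question. Li (1987) and Shao (1997) gave sufficient conditions for loss efficiency with growing families of models. For bounded covariates and independent Gaussian errors, Bunea, Tsybakov and Wegkamp (2007) proved an oracle inequality that compares a BIC-type selector with the best convex combination of $m$ covariates. With $\tau<m^2$ observations, its remainder has order $\{(1+\log(m/\sqrt\tau))/\tau\}^{1/2}$, which is minimax up to constants. Donoho and Johnstone (1994) obtained sharp minimax results for thresholding over $\ell_1$ balls in the orthogonal case. Koning and Bekker (2019) studied sparse regression under the unit-sum constraint. In a factor model with many control units, Ferman (2021) showed that nonnegative least squares weights summing to one become diluted and recover the target's loadings. These results do not determine the subset that an information criterion selects in a factor market, the constant in its loss, or the loss of the best subset. We know of no earlier result that does.

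In this paper we determine all three, under conditions (C1)–(C3) below. Let $\lambda$ be the penalty, and suppose $m\gg\sqrt{\tau/\lambda}$. Nearly every selected position then has standardized size $\sqrt\lambda$, and the portfolio is governed by the single number $m\exp(-\lambda/2)/\sqrt{2\pi\tau}$. For example, suppose that the target and all stocks equal a common series plus independent Gaussian white noises of equal variance. If $\lambda=\log\tau$ and $m/\tau\to\alpha\in(0,1]$, the sum of the absolute weights converges to
$$\sqrt{1+2\alpha^2/\pi},$$
and the number of stocks held is asymptotic to this constant times $\sqrt{\tau/\log\tau}$. The optimal portfolio in the same market holds on the order of $\tau^{3/4}$ stocks, and its standardized weights tend to zero in mean square.

Section 2 describes the model, and Section 3 states the main results. Section 4 applies them to the choice of penalty and to the cost of ignoring serial dependence. Section 5 discusses limitations. Proofs are collected in the Appendix.

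## 2. Statistical Model

Returns on the target and on $m$ stocks over $\tau$ periods are
$$y=\mu+e,\qquad \mu=f_0+Fb_0,\qquad x_j=f_0+Fb_j+\xi_j,\quad j=1,\dots,m. \tag{2.1}$$
Here $f_0$ is an arbitrary common series and $F$ is a $\tau\times r$ matrix of factors. Both are nonrandom and unobserved. The integer $r\ge0$ and the vector $b_0$ are fixed. Limits are taken as $\tau\to\infty$, with $m\to\infty$ and $m\le\tau$.

Write $X=(x_1,\dots,x_m)$. For a nonempty subset $v$ of stocks, let $\hat w(v)$ minimize $\|y-Xw\|$ over weights that are supported on $v$ and sum to one. Put $\hat\mu(v)=X\hat w(v)$, and let $H(v)$ be the orthogonal projection onto the span of $\{x_i-x_j:i,j\in v\}$. The loss and the criterion of Zhang, Niu and Ang (2003) are
$$L(v)=\frac{\|\mu-\hat\mu(v)\|^2}{\tau},\qquad \Phi(v)=\frac{\|y-\hat\mu(v)\|^2+\lambda\,\mathrm{tr}(\hat\Psi H(v))}{\tau},$$
where $\hat\Psi$ estimates $\Psi=\mathrm{Cov}(e)$. Let $\check v$ minimize $\Phi$ over all nonempty subsets, and put $\check w=\hat w(\check v)$. The *optimal tracking portfolio* $v^L$ minimizes $L$. A rule $\hat v$ is *asymptotically loss efficient* if $L(\hat v)\sim L(v^L)$. Throughout, $\sim$ means that the ratio tends to one in probability.

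With $\Gamma_j=\mathrm{Cov}(\xi_j)$, define
$$\sigma_j^2=\frac{\mathrm{tr}\,\Gamma_j}{\tau},\qquad \omega_j^2=\frac{\mathrm{tr}(\Psi\Gamma_j)}{\mathrm{tr}\,\Gamma_j},\qquad a_j=\binom{1}{b_j},\qquad u_j=\frac{a_j}{\sigma_j\omega_j},$$
and put $a_0=(1,b_0')'$. When $e$ is white noise, $\omega_j^2$ is its variance. We call $s_j=(b_j,\sigma_j,\omega_j)$ the *type* of stock $j$. The *standardized weight* corresponding to $w_j$ is
$$t_j=\sqrt\tau\,\sigma_jw_j/\omega_j. \tag{2.2}$$
It plays the role of a $t$-ratio.

The letters $c$ and $C$ denote positive constants that may change from line to line. Matrix norms are operator norms. We use three conditions.

**(C1)** The vectors $e,\xi_1,\dots,\xi_m$ are independent, centered and Gaussian. The eigenvalues of $\Psi$ and of every $\Gamma_j$ lie in $[c,C]$, and $F'F\ge c\tau I$.

**(C2)** The empirical distribution of the types converges weakly to a law $\Pi$ with compact support $S$, and $\max_j\mathrm{dist}(s_j,S)\to0$. If $r\ge1$, the covariance matrix of $b$ under $\Pi$ is nonsingular.

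**(C3)** The penalty is nonrandom, $\lambda\to\infty$, $\lambda/\tau\to0$, and $\|\hat\Psi-\Psi\|=o_p(1/\log\tau)$.

Condition (C1) covers stationary errors whose spectral densities are uniformly bounded above and away from zero. Almost surely, no portfolio reproduces $\mu$, so there is no correct model.

**Remark 2.1.** The requirement on $\hat\Psi$ can be met without observing the factors. The estimate $\tilde\mu$ used in Theorem 3.4 satisfies $\|\tilde\mu-\mu\|^2=O_p(\tau/m)$. Hence the sample autocovariances of $y-\tilde\mu$ and of $e$ differ by $O_p(m^{-1/2})$, uniformly in the lag. If $e$ is stationary with geometrically decaying autocovariances and $m\ge\tau^c$, it suffices to truncate the former at lag $\log\tau$.

## 3. EGIC and the Optimal Portfolio in a Large Market

We call the market *large* if
$$m^2\lambda/\tau\to\infty. \tag{3.1}$$
Put $z_j=\xi_j'e/(e'\Gamma_je)^{1/2}$. Conditioning on $e$ shows that these are independent $N(0,1)$ variables. For a standard normal $Z$ with density $\phi$, let
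$$h(\nu)=E\big[(Z+\nu)\,1\{|Z+\nu|>\sqrt\lambda\}\big].$$
This function is odd, strictly increasing and unbounded. For large $\tau$, there is therefore a unique nonrandom $\theta\in\mathbb R^{r+1}$ with
$$\sum_j\omega_j^2h(\theta'u_j)u_j=\sqrt\tau\,a_0. \tag{3.2}$$
Define
$$\zeta_j=z_j+\theta'u_j,\qquad v^\circ=\{j:\zeta_j^2>\lambda\},\qquad t_j^\circ=\zeta_j1\{j\in v^\circ\},\qquad k=E|v^\circ|.$$
The first theorem replaces the search over all subsets by $m$ independent decisions.

**Theorem 3.1.** *Assume (C1)–(C3), (3.1) and $\lambda=O(\log\tau)$. Then $|v^\circ|\sim k$ and*
$$|\check v\,\triangle\,v^\circ|=o_p(k),\qquad \|\check t-t^\circ\|^2=o_p(\lambda k),$$
*where $\triangle$ denotes symmetric difference and $\check t$ is the standardized form of $\check w$.*

To describe the portfolio, put
$$\kappa_\tau=m\phi(\sqrt\lambda)/\sqrt\tau.$$
Regard $a$ and $u$ as functions of the type, and define
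$$\rho(0)=\min\Big\{\sum_i\sigma^{(i)}\omega^{(i)}|g_i|:\sum_ig_ia^{(i)}=a_0\Big\}=\max\{\vartheta'a_0:|\vartheta'u|\le1\text{ on }S\}. \tag{3.3}$$
The minimum runs over finitely many types $s^{(i)}\in S$ and real weights $g_i$. Both expressions are the gauge of $a_0$ with respect to the convex hull of $\pm u(S)$. This is the linear program of Elfving (1952) for $c$-optimal design.

For $0<\kappa<\infty$, define $\vartheta_\kappa$ and $\rho(\kappa)$ by
$$2\kappa E_\Pi[\omega^2\sinh(\vartheta_\kappa'u)\,u]=a_0,\qquad \rho(\kappa)=2\kappa E_\Pi[\omega^2\cosh(\vartheta_\kappa'u)]. \tag{3.4}$$
The first equation characterizes the minimum of a strictly convex coercive function, so it has a unique solution. Multiplying it by a maximizer in (3.3) and using $|\sinh|<\cosh$ gives $\rho(\kappa)>\rho(0)>0$.

**Theorem 3.2.** *Assume (C1)–(C3), (3.1) and $\kappa_\tau\to\kappa\in[0,\infty]$. Put $\rho_\tau=\rho(\kappa)$ if $\kappa<\infty$, and $\rho_\tau=2\kappa_\tau E_\Pi\omega^2$ if $\kappa=\infty$.*

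(a) *The portfolio matches the target's loadings, and its positions have equal standardized size:*
$$\sum_j\check w_ja_j\overset p\to a_0,\qquad \frac1{|\check v|}\sum_{j\in\check v}\Big(\frac{|\check t_j|}{\sqrt\lambda}-1\Big)^2\overset p\to0.$$

(b) *Its weighted size, weighted leverage and loss satisfy*
$$\sum_{j\in\check v}\omega_j^2\sim\rho_\tau\sqrt{\tau/\lambda},\qquad \sum_j\sigma_j\omega_j|\check w_j|\sim\rho_\tau,\qquad L(\check v)\sim\rho_\tau\sqrt{\lambda/\tau}.$$

(c) *If $0<\kappa<\infty$, the types held long $(+)$ and short $(-)$ satisfy, for every continuous function $g$,*
$$\sqrt{\lambda/\tau}\sum_{j:\,\pm\check w_j>0}g(s_j)\overset p\to\kappa\,E_\Pi[g(s)\exp(\pm\vartheta_\kappa'u)].$$

**Remark 3.1.** When $\kappa=0$, parts (a) and (b) say that $\check w$ asymptotically solves (3.3). EGIC observes no loadings and imposes no limit on short sales, yet it matches the loadings with the least possible weighted leverage. When $\kappa=\infty$, the leverage diverges, and its leading term does not depend on the target's loadings.

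The optimal portfolio is governed by a different variational problem. Put
$$\rho^*=\max_{\eta\in\mathbb R^{r+1}}\Big\{2\eta'a_0-\tfrac43\phi(0)E_\Pi[\omega^2|\eta'u|^3]\Big\}>0. \tag{3.5}$$

**Theorem 3.3.** *Assume (C1), (C2) and $m^2/\tau\to\infty$. Then*
$$L(v^L)\sim\rho^*m^{-1/2}\tau^{-1/4}.$$
*The ratio $|v^L|/(m^{1/2}\tau^{1/4})$ and its reciprocal are $O_p(1)$. The mean of the squared standardized weights over $v^L$ is $O_p(\sqrt\tau/m)$.*

**Remark 3.2.** EGIC keeps stocks whose weights look significant. A stock earns such a weight partly through its chance correlation with $e$, and the weight then brings idiosyncratic noise into the portfolio. The proof of Theorem 3.3 approaches the optimum with stocks whose $z_j$ is almost zero.

For the last result, fix an integer $\bar r\ge r+1$. Let $\tilde\mu$ be the projection of $y$ onto the leading $\bar r$ left singular vectors of $X$, and let $\tilde v$ minimize $\|\hat\mu(v)-\tilde\mu\|$. Selecting against a denoised response is the preconditioning idea of Paul, Bair, Hastie and Tibshirani (2008).

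**Theorem 3.4.** *Assume (C1)–(C3).*

(a) *If $m^2\lambda/\tau\to0$, then $\check v$ is asymptotically loss efficient.*

(b) *If $m^2\lambda/\tau\to\infty$, then $L(\check v)/L(v^L)\overset p\to\infty$.*

(c) *If $m^2/\tau\to\infty$, then $\tilde v$ is asymptotically loss efficient.*

Thus, when $m\gg\sqrt\tau$, loss efficiency is attainable, but no penalty allowed by (C3) attains it.

## 4. Application

### 4.1. Choice of penalty

Zhang, Niu and Ang (2003) proposed comparing the tracking performance of the penalties $\log\tau$ and $\sqrt\tau$. Theorem 3.2 compares all admissible penalties.

**Corollary 4.1.** *Assume (C1)–(C3) and $m^2/\tau\to\infty$, and put $\lambda^*=\log(m^2/\tau)$. Then*
$$L(\check v)\ge\{1-o_p(1)\}\,\rho(0)\sqrt{\lambda^*/\tau}.$$
*Moreover, $L(\check v)\sim\rho(0)\sqrt{\lambda^*/\tau}$ if and only if $\lambda-\lambda^*\to\infty$ and $\lambda/\lambda^*\to1$.*

The level $\lambda^*$ agrees with the squared threshold for $\ell_1$ balls in Donoho and Johnstone (1994). In the setting of the corollary, the logarithm penalty is optimal to first order exactly when $m=o(\tau)$ and $\log m/\log\tau\to1$. Its loss always has order $\sqrt{\log\tau/\tau}$. The square-root penalty holds on the order of $\tau^{1/4}$ stocks and has the much larger loss $\{\rho(0)+o_p(1)\}\tau^{-1/4}$.

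### 4.2. Interchangeable stocks

Suppose $r=0$ and $\Gamma_j=\Gamma$ for all $j$. This is an idealized matched group, and $\Pi$ is concentrated at one point $(\sigma,\omega)$.

**Corollary 4.2.** *For interchangeable stocks, assume (C1)–(C3), $\lambda=\log\tau$ and $m/\tau\to\alpha\in(0,1]$.*

(a) *With $B=\{1+2\alpha^2\omega^2/(\pi\sigma^2)\}^{1/2}$,*
$$\sum_j|\check w_j|\overset p\to B,\qquad |\check v|\sim\frac{\sigma B}{\omega}\sqrt{\frac{\tau}{\log\tau}},\qquad L(\check v)\sim\sigma\omega B\sqrt{\frac{\log\tau}{\tau}}.$$

(b) *Suppose further that $\Psi=\Gamma$ is the covariance matrix of a fixed stationary process with autocovariances $\gamma_i$, and that $\Lambda=\sum_{i\in\mathbb Z}\gamma_i^2/\gamma_0^2>1$. Let $\hat v$ minimize the ordinary GIC, in which $\hat\Psi$ is replaced by $\gamma_0I$. Then*
$$L(\hat v)/L(\check v)=\tau^{(1-1/\Lambda)/2+o_p(1)}.$$

Part (b) identifies a benefit of the covariance correction in EGIC that is invisible when $m$ is fixed. At the logarithm penalty, ignoring a shared autocorrelation costs a power of $\tau$. For AR(1) errors with coefficient $\varphi$, the exponent is $\varphi^2/(1+\varphi^2)$.

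## 5. Discussion

The results are first-order limits. The passage from (3.2) to (3.4) uses Gaussian tail approximations that converge slowly when $\lambda=\log\tau$, and we make no claim about accuracy in short samples. The rule $\tilde v$, like EGIC, is defined by a search over all subsets.

We have not treated bounded penalties, markets with $m>\tau$, idiosyncratic returns that are correlated across stocks, or the boundary case in which $m^2\lambda/\tau$ has a positive finite limit. The empirical study of Zhang, Niu and Ang (2003) first screens the candidates by correlation, and that step would need a separate analysis.

## Appendix. Proofs of the Main Results

Inequalities between random quantities are understood to hold with probability tending to one. Convergence in probability may be checked along subsequences. We can therefore assume that $\kappa_\tau$ converges in $[0,\infty]$, and that either $\lambda=O(\log\tau)$ or $\lambda/\log\tau\to\infty$.

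Let $\Xi=(\xi_1,\dots,\xi_m)$ and $q_j=\xi_j/(\sigma_j\sqrt\tau)$. Let $Q_v$ have columns $q_j$, $j\in v$, and let $H_F$ project onto the columns of $F$. For weights $w$ summing to one, define $t$ by (2.2) and put
$$d=b_0-\sum_jw_jb_j,\qquad \bar d=(0,d')',\qquad \|t\|_\omega^2=\sum_j\omega_j^2t_j^2.$$
Then $\Xi w=\sum_j\omega_jt_jq_j$, and
$$\sum_j\omega_j^2t_ju_j=\sqrt\tau(a_0-\bar d),\qquad \mu-Xw=Fd-\Xi w,\qquad \sqrt\tau\|d\|\le C\|Fd\|. \tag{A.1}$$
Call $t$ *balanced* if $\sum_j\omega_j^2t_ju_j=\sqrt\tau a_0$. Every balanced vector comes from a portfolio with $d=0$.

Condition (C2) has two consequences for large $\tau$.

**(B1)** For each $\epsilon>0$, every ball of radius $\epsilon$ centered in $S$ contains the types of at least $c_\epsilon m$ stocks. This follows from weak convergence and a finite cover of $S$.

**(B2)** For $r+1\le n\le m$, there is a nonrandom set $A_n$ of $n$ stocks with $\sum_{A_n}u_ju_j'\ge cnI$. To construct it, take $r+1$ points of $S$ with linearly independent $u$, and use (B1) to draw a number of stocks proportional to $n$ from a small ball around each. Consequently, any $D\in\mathbb R^{r+1}$ equals $\sum_{A_n}\omega_j^2\Delta_ju_j$ for some $\Delta$ with $\|\Delta\|^2\le C\|D\|^2/n$.

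Put $\delta_n=[(n/\tau)\{1+\log(\tau/n)\}]^{1/2}$. This increases with $n\le\tau$ and is at most one.

**Lemma A.1.** *Under (C1), simultaneously for all $v$ and $j$,*
$$\|Q_v'Q_v-I\|+\|H_FQ_v\|\le C\delta_{|v|},\qquad |q_j'\Psi q_j-\omega_j^2|\le C\delta_1,$$
$$|z_j|\le2\sqrt{\log\tau},\qquad |q_j'e-\omega_jz_j|\le C\tau^{-1/2}\log\tau.$$

**Proof.** We use the net argument of Baraniuk et al. (2008). Let $W=\sum_{i\le p}c_iZ_i^2$, with independent standard normal $Z_i$ and $0\le c_i\le C$. Lemma 1 of Laurent and Massart (2000) gives
$$P\{|W-EW|>2C(\sqrt{px}+x)\}\le2\exp(-x).$$
For a fixed unit vector $g$, this applies to $\tau\|Q_vg\|^2$, with $p=\tau$ and mean $\tau$. It also applies to $\tau\|H_FQ_vg\|^2$, with $p=r$.

For $|v|=n$, take $x=5\tau\delta_n^2$. There are at most $\exp(\tau\delta_n^2)$ such subsets, and the unit sphere has a $1/4$-net with at most $9^n\le\exp(3\tau\delta_n^2)$ points. The first bound thus fails with probability at most $4\sum_{n\le\tau}\exp(-\tau\delta_n^2)$. This tends to zero, since each term does and the $n$th is at most $\exp(-n)$.

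Next take $x=2\log\tau$ for $\tau q_j'\Psi q_j$ and $e'\Gamma_je/\sigma_j^2$, both of which have mean $\tau\omega_j^2$. The remaining bounds follow from the Gaussian tail bound and the identity $q_j'e=z_j\{e'\Gamma_je/(\tau\sigma_j^2)\}^{1/2}$. ∎

In particular, uniformly over portfolios supported on $v$,
$$\|\mu-Xw\|^2=\{1+O(\delta_{|v|})\}(\|Fd\|^2+\|t\|_\omega^2). \tag{A.2}$$

The pair $(\check w,\check v)$ minimizes
$$J(w,v)=\|y-Xw\|^2-\|e\|^2+\lambda\,\mathrm{tr}(\hat\Psi H(v))$$
over subsets $v$ and portfolios $w$ supported on $v$. We compare $J$ with
$$J_0(t,v)=\sum_{j\in v}\omega_j^2(t_j^2-2z_jt_j+\lambda).$$

**Lemma A.2.** *Under (C1)–(C3), $|\check v|\le C\tau/\lambda$, so that $\delta_{|\check v|}=o_p(1)$. Moreover, there is $\varepsilon_\tau=o_p(1/\log\tau)$ such that, uniformly over pairs with $\delta_{|v|}$ below a small constant,*
$$\big|J-J_0-\|Fd\|^2\big|\le\tfrac12\|Fd\|^2+C(\delta_{|v|}+\varepsilon_\tau)(\|t\|^2+\lambda|v|)+C\lambda. \tag{A.3}$$

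**Proof.** By (B2), $A_{r+1}$ supports a balanced vector with $\|t\|^2\le C\tau$. Hence $\min J\le C\tau$. Since $J\ge-C\tau+c\lambda(|v|-1)$, the first claim follows.

For the second, expand
$$\|y-Xw\|^2-\|e\|^2=\|Fd\|^2+2(Fd)'(e-\Xi w)+\|\Xi w\|^2-2e'\Xi w.$$
The second term is bounded in absolute value by
$$\tfrac12\|Fd\|^2+4\|H_Fe\|^2+C\delta_{|v|}^2\|t\|^2,$$
and $\|H_Fe\|^2=O_p(1)$. By Lemma A.1, the last two terms differ from $\sum_v\omega_j^2(t_j^2-2z_jt_j)$ by at most
$$C\delta_{|v|}\|t\|^2+C\tau^{-1/2}(\log\tau)(\|t\|^2+|v|).$$

The ranges of $H(v)$ and $Q_v$ both have codimension at most $r+1$ in the span of $(F,Q_v)$. Therefore
$$\mathrm{tr}(\Psi H(v))=\mathrm{tr}\{(Q_v'Q_v)^{-1}Q_v'\Psi Q_v\}+O(1)=\{1+O(\delta_{|v|})\}\sum_{j\in v}\omega_j^2+O(1).$$
Take $\varepsilon_\tau=\|\hat\Psi-\Psi\|+\tau^{-1/2}\log\tau$. ∎

We next analyze (3.2). Write
$$\nu_j=\theta'u_j,\qquad \nu^*=\max_j|\nu_j|,\qquad T(x)=P(Z>x),$$
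and put $p_\pm(\nu)=T(\sqrt\lambda\mp\nu)$ and $p=p_++p_-$. Then
$$h(\nu)=\nu p(\nu)+\phi(\sqrt\lambda-\nu)-\phi(\sqrt\lambda+\nu).$$
Mills' ratio gives, uniformly for bounded $x$,
$$p_\pm(x/\sqrt\lambda)\sim\lambda^{-1/2}\phi(\sqrt\lambda)\exp(\pm x),\qquad h(x/\sqrt\lambda)=\phi(\sqrt\lambda)\{2\sinh x+o(1)\}. \tag{A.4}$$

**Lemma A.3.** *Under the assumptions of Theorem 3.2,*
$$\|\theta\|\le C\nu^*,\qquad \nu^*\le\{1+o(1)\}\sqrt\lambda,\qquad \sum_j\omega_j^2p(\nu_j)\sim\rho_\tau\sqrt{\tau/\lambda}.$$
*If $0<\kappa<\infty$, then $\sqrt\lambda\,\theta\to\vartheta_\kappa$.*

**Proof.** The first bound follows from (B2) with $n=m$. By (B1), $\max_S|\theta'u|\le\{1+o(1)\}\nu^*$. Multiplying (3.2) by $\theta'$ and using (3.3), we obtain
$$\sum_j\omega_j^2|\nu_j|h(|\nu_j|)=\sqrt\tau\,\theta'a_0\le\{\rho(0)+o(1)\}\sqrt\tau\,\nu^*. \tag{A.5}$$
Fix $\beta\in(0,1)$. By (B1) and (C2), at least $c_\beta m$ stocks have $|\nu_j|\ge\beta\nu^*$. Hence
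$$m\,h(\beta\nu^*)\le C_\beta\sqrt\tau. \tag{A.6}$$
Since $h(\sqrt\lambda)\ge\sqrt\lambda/2$, condition (3.1) forces $\beta\nu^*<\sqrt\lambda$ eventually. This proves the second bound.

We have $E[(Z-x)^2\mid Z>x]\le C\{1+\min(x,0)^2\}$. Thus, uniformly for $|\nu|\le\nu^*$,
$$E\big[(|Z+\nu|-\sqrt\lambda)^2\,\big|\,|Z+\nu|>\sqrt\lambda\big]=o(\lambda), \tag{A.7}$$
and so
$$h(\nu)=\sqrt\lambda\{p_+(\nu)-p_-(\nu)+o(p(\nu))\}. \tag{A.8}$$

*Case $\kappa>0$.* By (A.6), $h(\nu^*/2)/\phi(\sqrt\lambda)\le C/\kappa_\tau$. Monotonicity of $h$ and (A.4) show that $\sqrt\lambda\,\theta$ is bounded, and that it tends to zero if $\kappa=\infty$. If $\kappa<\infty$, dividing (3.2) by $\sqrt\tau$ shows that every limit point solves (3.4). In both situations, (A.4) gives the stated sum.

*Case $\kappa=0$.* The first coordinate of (3.2) gives $h(\nu^*)/\phi(\sqrt\lambda)\ge c/\kappa_\tau$. Hence $\sqrt\lambda\,\nu^*\to\infty$. Fix $0<\beta_1<\beta_2<1$, and recall that $T(x+l)\le\exp(-xl)T(x)$ for $x,l\ge0$.

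If $\beta_1\nu^*\le\nu\le\nu^*$, then $p_-(\nu)\le\exp(-\sqrt\lambda\,\nu)p_+(\nu)$, so (A.8) gives $h(\nu)\sim\sqrt\lambda\,p(\nu)$ uniformly. By (A.5), the stocks with $|\nu_j|\ge\beta_1\nu^*$ contribute at most $\{\rho(0)/\beta_1+o(1)\}\sqrt{\tau/\lambda}$ to the sum. By (A.6), the others contribute at most
$$Cm\,p_+(\beta_1\nu^*)\le Cm\,p_+(\beta_2\nu^*)\exp\{-(\sqrt\lambda-\beta_2\nu^*)(\beta_2-\beta_1)\nu^*\}=o(\sqrt{\tau/\lambda}).$$
Letting $\beta_1\uparrow1$ proves the upper bound. For the lower bound, multiply (3.2) by a maximizer in (3.3) and apply (A.8):
$$\rho(0)\sqrt\tau\le\{1+o(1)\}\sum_j\omega_j^2|h(\nu_j)|\le\{1+o(1)\}\sqrt\lambda\sum_j\omega_j^2p(\nu_j).\qquad∎$$

**Proof of Theorem 3.1.** By Lemma A.3, $k$ has exact order $(1+\kappa_\tau)\sqrt{\tau/\lambda}$. Since $m\le\tau$ and $\lambda=O(\log\tau)$, there is $c_0\in(0,1)$ with
$$c\sqrt{\tau/\lambda}\le k\le C\tau\exp(-c_0\lambda). \tag{A.9}$$
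Chebyshev's inequality, (A.7) and Markov's inequality give
$$|v^\circ|\sim k,\qquad \sum_{j\in v^\circ}(|\zeta_j|-\sqrt\lambda)^2=o_p(\lambda k),\qquad \|t^\circ\|^2\sim\lambda k. \tag{A.10}$$
Because $\phi(x)/T(x)\le1+|x|$, the hazard rate of $|\zeta_j|$ on $[0,2\sqrt\lambda]$ is at most $5\sqrt\lambda$. Therefore
$$\exp(-5|x|)\le\frac{P(\zeta_j^2>\lambda+x)}{P(\zeta_j^2>\lambda)}\le\exp(5|x|),\qquad |x|\le\lambda. \tag{A.11}$$

*Step 1: an exact decomposition.* Completing the square and using (A.1), we have
$$J_0(t,v)=G(t,v)+K-2\sqrt\tau\,\theta'\bar d,$$
where
$$G(t,v)=\sum_{j\in v}\omega_j^2(t_j-\zeta_j)^2+\sum_{j\in v\triangle v^\circ}\omega_j^2|\zeta_j^2-\lambda|,$$
and $K=2\sqrt\tau\,\theta'a_0-\sum_j\omega_j^2(\zeta_j^2-\lambda)_+$ does not depend on $(t,v)$. By (A.1) and Lemma A.3,
$$2\sqrt\tau|\theta'\bar d|\le\tfrac14\|Fd\|^2+C\lambda.$$

*Step 2: a competitor.* The defect $D=\sqrt\tau a_0-\sum_j\omega_j^2t_j^\circ u_j$ has mean zero by (3.2). By independence and (A.7), $E\|D\|^2=O(\lambda k)$. Correct $t^\circ$ on $A_{\lceil\sqrt k\rceil}$ as in (B2). This gives a balanced vector $t^\circ+\Delta$, supported on $v^\circ\cup A_{\lceil\sqrt k\rceil}$, for which
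$$G\le C(\|\Delta\|^2+\lambda\sqrt k)=O_p(\lambda\sqrt k)=o_p(k).$$
For this pair, (A.9) shows that the right side of (A.3) is $o_p(k)$. Hence $\min J\le K+o_p(k)$.

From now on, $G$ and $d$ refer to the selected portfolio, and $n=|\check v|$. We have $\|\check t\|^2\le CG+2\|t^\circ\|^2+2\lambda n$. Apply (A.3) and use $\delta_n=o_p(1)$ to absorb the multiple of $G$. The result is
$$G+\|Fd\|^2\le\{C\lambda\delta_n+o_p(1)\}(n+k). \tag{A.12}$$

*Step 3: large subsets are excluded.* By (A.9) and (A.11), the expected number of stocks with $\zeta_j^2>(1-c_0/10)\lambda$ is at most
$$C\tau\exp(-c_0\lambda/2)=o(\tau/\lambda^4).$$
If $n>\tau/\lambda^4$, at least half the members of $\check v$ therefore contribute $c\lambda$ or more to $G$. Then $G\ge c\lambda n$, whereas the right side of (A.12) is $o_p(\lambda n)$. Thus $n\le\tau/\lambda^4$. It follows that $\lambda\delta_n=o_p(1)$, and
$$G+\|Fd\|^2=o_p(n+k).$$

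*Step 4: the subsets agree.* Fix $\epsilon\in(0,1)$, and let $M_\epsilon$ count the stocks with $|\zeta_j^2-\lambda|\le\epsilon$. By (A.11), $EM_\epsilon\le C\epsilon k$. Since $n\le|v^\circ|+|\check v\triangle v^\circ|$,
$$|\check v\triangle v^\circ|\le M_\epsilon+CG/\epsilon\le M_\epsilon+o_p(|\check v\triangle v^\circ|+k).$$
As $\epsilon$ is arbitrary, $|\check v\triangle v^\circ|=o_p(k)$. Hence $G+\|Fd\|^2=o_p(k)$. Finally,
$$\|\check t-t^\circ\|^2\le CG+C\lambda|\check v\triangle v^\circ|=o_p(\lambda k).\qquad∎$$

**Proof of Theorem 3.2.** Note that $\rho_\tau\sqrt{\lambda/\tau}\to0$. By (A.1), (A.2) and the Cauchy–Schwarz inequality, parts (a) and (b) follow from
$$\sum_{j\in\check v}\omega_j^2\sim\rho_\tau\sqrt{\tau/\lambda},\qquad \sum_{j\in\check v}(|\check t_j|-\sqrt\lambda)^2+\|Fd\|^2=o_p(\rho_\tau\sqrt{\lambda\tau}). \tag{A.13}$$

Suppose first that $\lambda=O(\log\tau)$. Then (A.13) follows from Theorem 3.1, Lemma A.3, Chebyshev's inequality, (A.10) and the bound $\|Fd\|^2=o_p(k)$. The signs of $\check t$ and $t^\circ$ differ in at most
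$$|\check v\triangle v^\circ|+\|\check t-t^\circ\|^2/\lambda=o_p(k)$$
coordinates. Part (c) therefore follows from (A.4), the limit $\sqrt\lambda\,\theta\to\vartheta_\kappa$, and Chebyshev's inequality.

Now suppose that $\lambda/\log\tau\to\infty$. Then $\kappa=0$ and $\max_j|z_j|=o(\sqrt\lambda)$. Uniformly, $J_0=\{1+o(1)\}J_1$, where
$$J_1(t,v)=\sum_{j\in v}\omega_j^2(t_j^2+\lambda)=2\sqrt\lambda\sum_j\omega_j^2|t_j|+\sum_{j\in v}\omega_j^2(|t_j|-\sqrt\lambda)^2.$$
Take a minimizing representation in (3.3) with distinct types. For each $i$, assign $t_j=\mathrm{sign}(g_i)\sqrt\lambda$ to the
$$\big\lfloor|g_i|(\sigma^{(i)}/\omega^{(i)})\sqrt{\tau/\lambda}\big\rfloor$$
stocks nearest to $s^{(i)}$. This number is $o(m)$, so their types converge to $s^{(i)}$ by (B1). The resulting vector has defect $D=o(\sqrt\tau)$.

Correct it on $A_n$, with $n=r+1+\lceil\|D\|/\sqrt\lambda\rceil$. Since $\|\Delta\|^2+\lambda n=o(\sqrt{\lambda\tau})$, the balanced vector has $J_1\sim2\rho(0)\sqrt{\lambda\tau}$. Lemma A.2 then gives, for the selected portfolio,
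$$\{1-o_p(1)\}J_1(\check t,\check v)+\tfrac12\|Fd\|^2\le\{2\rho(0)+o_p(1)\}\sqrt{\lambda\tau}.$$
In particular, $d=o_p(1)$ and $|\check v|=O_p(\sqrt{\tau/\lambda})$. Multiplying the first identity in (A.1) by a maximizer in (3.3) yields
$$\sum_j\omega_j^2|\check t_j|\ge\{\rho(0)-o_p(1)\}\sqrt\tau.$$
The last two displays give $\sum_j\omega_j^2|\check t_j|\sim\rho(0)\sqrt\tau$ and the second assertion of (A.13). The first follows by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.3.** Put $\ell=\tau^{1/4}m^{-1/2}$. Then
$$\ell\to0,\qquad \ell\ge\tau^{-1/4},\qquad m\ell\le\tau^{3/4},\qquad m\ell^2=\sqrt\tau,\qquad m\ell^3\to\infty.$$
We must show that $\tau L(v^L)\sim\rho^*m\ell^3$. A maximizer $\eta$ in (3.5) satisfies
$$a_0=2\phi(0)E_\Pi[\omega^2|\eta'u|(\eta'u)u],\qquad \rho^*=\tfrac83\phi(0)E_\Pi[\omega^2|\eta'u|^3]. \tag{A.14}$$

*Upper bound.* Fix $\epsilon\in(0,1)$. Let $v$ consist of the stocks for which $z_j$ lies between $0$ and $2\ell\eta'u_j$, together with those for which $|z_j|\le\epsilon\ell$. On these intervals, the normal density is $\phi(0)+o(1)$. Chebyshev's inequality and (A.14) give
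$$|v|\le Cm\ell,\qquad \sum_{j\in v}u_ju_j'\ge c\epsilon m\ell I,$$
$$\sum_{j\in v}\omega_j^2z_j^2\le(\rho^*+C\epsilon)m\ell^3,\qquad \Big\|\sqrt\tau a_0-\sum_{j\in v}\omega_j^2z_ju_j\Big\|\le C\epsilon m\ell^2,$$
with constants that do not depend on $\epsilon$. Hence $v$ supports a balanced vector $t_j=z_j+\Delta_j$ with $\|\Delta\|^2\le C\epsilon m\ell^3$.

Let $w$ be the corresponding portfolio, and put $g=y-Xw=e-\Xi w$. Then $\hat\mu(v)-\mu=\Xi w+H(v)g$. By Lemma A.1, an orthonormal basis of the columns of $F$, together with $Q_v$, has Gram matrix $I+o(1)$. These vectors span a space containing the range of $H(v)$. Therefore
$$\|H(v)g\|\le C(\|H_Fg\|+\|Q_v'g\|)\le C\|\Delta\|+C\delta_{|v|}\|t\|+o(\ell)|v|^{1/2}+O_p(1).$$
Since $\|\Xi w\|\sim\|t\|_\omega$, we conclude that
$$\{\tau L(v)\}^{1/2}\le\{\sqrt{\rho^*}+C\sqrt\epsilon+o_p(1)\}(m\ell^3)^{1/2}.$$
As $\epsilon$ is arbitrary, $\tau L(v^L)\le\{\rho^*+o_p(1)\}m\ell^3$.

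*A uniform count.* For nonrandom $0\le c_j\le C$ and $x>0$,
$$E\sup_{\psi\in\mathbb R^{r+1}}\Big|\sum_jc_j\big[1\{|z_j+\psi'u_j|\le x\}-P(|z_j+\psi'u_j|\le x)\big]\Big|\le C\sqrt{m\log m}. \tag{A.15}$$
Indeed, for fixed $z$, the indicators are determined by the position of $\psi$ relative to $2m$ hyperplanes. They thus take at most $Cm^{r+1}$ patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give (A.15). Its right side is $o(m\ell)$, and each probability in it is at most $2\phi(0)x$.

*Lower bound.* Now take $v=v^L$ and $w=\hat w(v)$. The normal equations say that $x_j'(y-Xw)$ is constant over $j\in v$. By (2.1), there is then a random $\psi$ with $\xi_j'(y-Xw)=-\sqrt\tau\,\psi'a_j$ for $j\in v$. Put $\tilde\zeta_j=z_j+\psi'u_j$. Lemma A.1 gives, uniformly in $j\in v$,
$$\tilde\zeta_j=q_j'(Xw-\mu)/\omega_j+o(\ell). \tag{A.16}$$
Since $\|Q_v\|\le C$ for every subset, the upper bound just proved implies
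$$\sum_{j\in v}\tilde\zeta_j^2\le Cm\ell^3+o(\ell^2)|v|.$$
By (A.15), only $O_p(m\ell)$ stocks have $|\tilde\zeta_j|\le\ell$. Hence $|v|=O_p(m\ell)$, and so $\delta_{|v|}=o_p(1)$.

It follows from (A.2) that $\|Fd\|^2+\|t\|^2=O_p(m\ell^3)$, and thus $d=o_p(1)$. Substituting $Xw-\mu=\Xi w-Fd$ in (A.16) and using Lemma A.1 gives $\sum_v(\tilde\zeta_j-t_j)^2=o_p(m\ell^3)$. By (A.1),
$$\begin{aligned}\|t\|_\omega^2&=2\ell\sqrt\tau\,\eta'(a_0-\bar d)-\sum_{j\in v}\omega_j^2(2\ell\eta'u_j\,t_j-t_j^2)\\&\ge2m\ell^3\eta'a_0-\sum_{j=1}^m\omega_j^2\big\{(\ell\eta'u_j)^2-(\tilde\zeta_j-\ell\eta'u_j)^2\big\}_+-o_p(m\ell^3).\end{aligned}$$
The last sum equals
$$\int_0^{C\ell}2x\sum_j\omega_j^2\,1\{x\le\ell|\eta'u_j|\}\,1\{|z_j+(\psi-\ell\eta)'u_j|\le x\}\,dx.$$
Apply (A.15) for each $x$ and integrate. The sum is at most
$$\tfrac43\phi(0)\ell^3\sum_j\omega_j^2|\eta'u_j|^3+o_p(m\ell^3).$$
With (A.2) and (3.5), this gives $\tau L(v^L)\ge\{\rho^*-o_p(1)\}m\ell^3$.

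Finally, the weights sum to one, so $\tau\le C|v|\,\|t\|^2$. Hence $m\ell/|v|=O_p(1)$ and $\|t\|^2/|v|=O_p(\ell^2)$. ∎

**Proof of Theorem 3.4.** (a) Here $\delta_m\to0$. By (A.2) and the unit-sum constraint, $\tau L(v)\ge c\tau/m$ for every $v$. The vector $\mu-\hat\mu(v)$ lies in the span of $(F,\Xi)$, which is independent of $e$ and has dimension at most $m+r$. Uniformly in $v$, therefore,
$$\tau\Phi(v)-\|e\|^2=\tau L(v)+O_p\big(\{m\tau L(v)\}^{1/2}\big)+O_p(\lambda m)=\{1+o_p(1)\}\tau L(v).$$

(b) Take $n=\min(m,\lfloor\sqrt\tau\rfloor)$. By (B2), $A_n$ supports a balanced vector with $\|t\|^2\le C\tau/n$. For the corresponding portfolio $w$,
$$\tau L(v^L)\le\tau L(A_n)\le\|\Xi w\|^2+\|H(A_n)e\|^2=O_p(\tau/n+n)=o_p(\sqrt{\lambda\tau}).$$
Theorem 3.2 gives $\tau L(\check v)\ge c\sqrt{\lambda\tau}$.

(c) The matrix $M=X-\Xi$ has rank at most $r+1$. By (B2), $\mu=Mw$ for some $w$ with $\|w\|^2\le C/m$. Let $\tilde H$ be the projection defining $\tilde\mu$. The best low-rank approximation property gives $\|(I-\tilde H)X\|\le\|\Xi\|$, and Lemma A.1 gives $\|\Xi\|\le C\sqrt\tau$. Since $\tilde H$ is independent of $e$,
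$$\|\tilde\mu-\mu\|\le2\|\Xi\|\,\|w\|+\|\tilde He\|=O_p(\sqrt{\tau/m}).$$
This bound uses only (C1) and (C2). If $m^2/\tau\to\infty$, it is $o_p(\{\tau L(v^L)\}^{1/2})$ by Theorem 3.3. The conclusion follows from
$$\|\hat\mu(\tilde v)-\mu\|\le\|\hat\mu(v^L)-\mu\|+2\|\tilde\mu-\mu\|.\qquad∎$$

**Proof of Corollary 4.1.** We have $\kappa_\tau=\phi(0)\exp\{(\lambda^*-\lambda)/2\}$. By Theorem 3.2,
$$\frac{L(\check v)}{\rho(0)\sqrt{\lambda^*/\tau}}\sim\frac{\rho_\tau}{\rho(0)}\sqrt{\frac{\lambda}{\lambda^*}}.$$
If $\kappa=0$, then $\lambda-\lambda^*\to\infty$ and the right side equals $\sqrt{\lambda/\lambda^*}$. If $0<\kappa<\infty$, it tends to $\rho(\kappa)/\rho(0)>1$. If $\kappa=\infty$, it diverges, because $\lambda^*/\lambda\le1+(\lambda^*-\lambda)$ eventually. ∎

**Proof of Corollary 4.2.** (a) Here $\kappa=\alpha/\sqrt{2\pi}$, and (3.4) reads $2\kappa(\omega/\sigma)\sinh(\vartheta_\kappa u)=1$. Thus $\rho(\kappa)=\sigma\omega B$, and Theorem 3.2 applies.

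(b) We have $\omega_1^2=\mathrm{tr}(\Psi^2)/(\tau\gamma_0)\to\gamma_0\Lambda$. The ordinary GIC penalty is exactly $\lambda_1\omega_1^2(|v|-1)$, where $\lambda_1=\gamma_0\log\tau/\omega_1^2$. Lemma A.2 therefore holds for this criterion with $\lambda_1$ in place of $\lambda$. That lemma is the only place where $\hat\Psi$ enters the proofs of Theorems 3.1 and 3.2, so both apply to $\hat v$. The corresponding value of $\kappa_\tau$ is $\tau^{(1-1/\Lambda)/2+o(1)}\to\infty$. Comparing Theorem 3.2(b) with part (a) completes the proof. ∎
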